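# Sharp Iteration Limits for the Consistency of Non-convex RKDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-convex robust kernel density estimator (RKDE) is computed by repeatedly reweighting a KDE. The draft [1] asserts that, for each fixed $m$, the $m$-th iterate converges to its population counterpart $R^m(f)$. We let $m$ grow with the sample size $n$, while the bandwidth $\sigma$ tends to zero. For every bounded density on $\mathbb R^d$ we prove an error bound that is exponential in $m$. For fixed $m$ it gives consistency whenever $n\sigma^d\to\infty$. For the Gaussian kernel and a density with one well-separated, non-degenerate global mode, we find the necessary and sufficient condition on $(n,\sigma,m)$ for the first $m$ iterates to be simultaneously consistent in $L^1$. In that setting, some bandwidth sequence meets the condition exactly when
$$\frac{2\log n+(d+2)\log\log n}{(d+4)\log\frac{d+4}{d+2}}-m\to\infty .$$

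## 1 Preliminaries

Let $X_1,\dots,X_n$ be iid from a pdf $f\le 1$ on $\mathbb R^d$. Let $k_\sigma(x,y)=\sigma^{-d}k(x-y)$, where $\sigma\le1$ and $k$ is a continuous, radial, positive semidefinite pdf. The *Gaussian* kernel is the standard normal density. Write $N=n\sigma^d$ and
$$P\varphi=\int\varphi f,\quad P_n\varphi=\frac1n\sum_i\varphi(X_i),\quad K\varphi(x)=\int k_\sigma(x,y)\varphi(y)\,dy,\quad A\varphi(x)=P_n[k_\sigma(x,\cdot)\varphi].$$
Constants $c,C>0$ may depend on $f$, $k$ and fixed exponents. They never depend on $n,\sigma,m,x$ or an iteration index.

**Definition 1.** Let $Z(x)$ be a Borel function of $x$ and the sample. For integers $p\ge1$ and $L\ge0$, let $[Z]_{p,L}(x)$ be the supremum of $(\mathbb E|Z(x)|^p)^{1/p}$ over all ways of freezing at most $L$ sample points at arbitrary positions.

Suppose $(m+1)^2\le N$. For a deterministic Borel function $\psi$, we write $Z=\mathcal O(\psi)$ if $[Z]_{p,L(m+1)}\le C_{p,L}\psi$ for all $p$ and $L$. Such a bound holds *on an event* $\Omega$ if it holds for $Z1_\Omega$.

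By the Minkowski and Hölder inequalities, these bounds can be added, integrated and multiplied. Freezing one point shows that $Z=\mathcal O(\psi)$ implies $\mathbb EP_n|Z|^p\le CP\psi^p$.

**Proposition 1.** *If $[Z]_{p,L}\le\psi$ and $L\ge p$, then*
$$[AZ]_{p,L-p}(x)\le K\psi(x)+\frac Ln\sup_yk_\sigma(x,y)\psi(y).$$

*Proof.* Freeze at most $L-p$ points and expand $(A|Z|(x))^p$ as a sum over indices $i_1,\dots,i_p$. In each term, condition on $X_{i_1},\dots,X_{i_p}$ and apply Hölder's inequality. This bounds the expectation by $\mathbb E(A\psi(x))^p$.

Now sum over $i_p,\dots,i_1$ in turn. At most $L$ values of the current index are frozen or equal to an earlier index, and each of them contributes at most the supremum. Every other value can be integrated out and contributes at most $K\psi(x)$. □

**Proposition 2.** *Let $l\le m+1$.*

1. *If $Z=\mathcal O(\psi)$, then $A^lZ=\mathcal O(K^l\psi+(m+1)^2\|\psi\|_\infty/N)$.*
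2. *Let $k$ be Gaussian, and fix $x$ and $q\geq 0$. If $Z(y)=\mathcal O(\beta(1+|x-y|/\sigma)^q)$ as a function of $y$, then $A^lZ(x)=\mathcal O((l+1)^q\beta)$.*

*Proof.* Start with $(L+p)(m+1)$ frozen points and apply Proposition 1 $l$ times. Each step replaces a majorant $\varphi$ by at most $K\varphi+C(m+1)\|\varphi\|_\infty/N$. This gives (1).

For (2), take $l\ge1$ and put $\chi(y)=(1+|x-y|/(l\sigma))^q$, so that $Z=\mathcal O(l^q\beta\chi)$. Since $\chi(y')\le\chi(y)e^{q|y-y'|/(l\sigma)}$, we have $K\chi\le(1+C/l)\chi$ and $\sup_{y'}k_\sigma(y,y')\chi(y')\le C\sigma^{-d}\chi(y)$. Also $(m+1)/N\le1/l$. Each step therefore multiplies the majorant $\chi$ by at most $1+C/l$. □

In particular, for the Gaussian kernel, $Z=\mathcal O(\psi)$ implies $A^lZ=\mathcal O((l+1)^C\psi)$ when $\psi$ is a positive combination of fixed real powers of $r+|x|$ with $r\ge\sigma$.

**Proposition 3.** *Let $s\ge\sigma/2$. If $\varphi$ is deterministic, $\|\varphi\|_1\le\beta$ and $\|\varphi\|_\infty\le\beta s^{-d}$, then $(P_n-P)\varphi=\mathcal O(\beta(ns^d)^{-1/2})$. For the Gaussian kernel, $\xi_s(x)=(P_n-P)k_s(x,\cdot)$ satisfies*
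$$\xi_s=\mathcal O\big((ns^d)^{-1/2}\big),\qquad \xi_s(x)-\xi_s(0)=\mathcal O\big((ns^d)^{-1/2}\min(1,|x|/s)\big),$$
*and $(P_n-P)[k_\sigma(x,\cdot)\xi_s]=\mathcal O(1/N)$ for $s\ge\sigma$.*

*Proof.* Rosenthal's inequality [7] states that independent centered variables satisfy
$$\mathbb E\Big|\sum Y_i\Big|^p\le C_p\Big(\big(\sum\mathbb EY_i^2\big)^{p/2}+\sum\mathbb E|Y_i|^p\Big)\qquad(p\ge2).$$
It gives the first bound for the unfrozen points. The frozen points contribute at most $C(m+1)\beta/(ns^d)\le C\beta(ns^d)^{-1/2}$. The next two bounds are special cases.

For the last, write $\xi_s(y)=\int k_{s'}(y,z)\xi_{\sigma/\sqrt2}(z)\,dz$ with $s'^2=s^2-\sigma^2/2$. Completing the square gives
$$k_\sigma(x,y)k_{s'}(y,z)=k_{\sqrt{\sigma^2+s'^2}}(x,z)\,k_{s''}(y,z'),$$
where $s''\ge\sigma/\sqrt3$ and $z'$ does not depend on $y$. So the quantity is an average over $z$ of $\xi_{\sigma/\sqrt2}(z)\xi_{s''}(z')=\mathcal O(1/N)$. □

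## 2 Basics

Let $f$ be a bounded pdf, $\mathcal H_\sigma$ the RKHS of $k_\sigma$, and $\bar f_{\sigma,n}=A1$ the ordinary KDE. The maps studied in [1] are
$$R_{\sigma,n}(g)=\frac{\sum_ik_\sigma(\cdot,X_i)\big(2g(X_i)-\|g\|^2_{\mathcal H_\sigma}\big)^+}{\sum_i\big(2g(X_i)-\|g\|^2_{\mathcal H_\sigma}\big)^+},\qquad R(g)=\frac{f\,(2g-\|g\|_2^2)^+}{\int f\,(2g-\|g\|_2^2)^+}.$$
We write
$$g_j=R^j_{\sigma,n}(\bar f_{\sigma,n}),\qquad f_j=R^j(f).$$
As in [1], consistency means that $g_j$ approaches $f_j$. Both maps commute with dilations, so all proofs take $\|f\|_\infty=1$.

It is easier to work without normalization. Put $w_0=z_0=1$ and
$$u_j=Aw_j,\qquad \tau_j=\frac{P_n(w_ju_j)}{2P_nw_j},\qquad w_{j+1}=(u_j-\tau_j)^+,$$
$$v_j=fz_j,\qquad a_j=\int v_j,\quad b_j=\int v_j^2,\quad t_j=\frac{b_j}{2a_j},\qquad z_{j+1}=(v_j-t_j)^+ .$$
Since $\|Aw\|^2_{\mathcal H_\sigma}=P_n(w\,Aw)$, induction gives $g_j=u_j/P_nw_j$ and $f_j=v_j/a_j$. The sample recursion is always defined, because $\max_iu_j(X_i)\ge2\tau_j>0$. Lemma 6 covers the population recursion.

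**Earlier work.** Kim and Scott [2] introduced the RKDE and its reweighting algorithm. The map $R_{\sigma,n}$ is that algorithm for the non-convex loss with derivative $t(k_\sigma(0,0)-t^2)^+$. Vandermeulen and Scott [3] proved $L^1$ consistency for a class of convex losses, and Vishwanath et al. [4] gave rates for convex losses at fixed bandwidth.

The closest result is Theorem 1 of [1], which asserts $\|g_m-f_m\|\to0$ in probability for fixed $m$. Its proof is unfinished. It uses a condition printed as $n\sigma^{2d}\to0$, which we read as $n\sigma^{2d}\to\infty$. We take from [1] the limit map $R$ and the idea of propagating errors through the positive operator $A$. The operator norm bound sought there is replaced by the pointwise bounds of Section 1.

For the ordinary KDE, the necessity of $N\to\infty$ is due to Devroye [5]. Exponential error growth also limits other sample iterations to logarithmically many steps; see the discussion in [6]. We know of no earlier result for $R_{\sigma,n}$ with growing $m$.

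## 3 Main Results

Throughout, $\sigma=\sigma_n\to0$ and $m=m_n\geq0$ are deterministic sequences. Put
$$\omega(x)=\int k_\sigma(x,y)|f(y)-f(x)|\,dy,\qquad \varepsilon_n=\|\omega\|_2+N^{-1/2}.$$
Continuity of translation in $L^2$ gives $\|\omega\|_2\to0$.

**Theorem 1.** *Let $f$ be a bounded pdf. There is $B>1$, depending only on $\|f\|_2^2/\|f\|_\infty$, such that $B^m\varepsilon_n\to0$ implies*
$$\max_{0\le j\le m}\|g_j-f_j\|_2+\max_{1\le j\le m}\|g_j-f_j\|_1=O_P(B^m\varepsilon_n).$$
*In particular, if $m$ is fixed and $n\sigma^d\to\infty$, then $g_m\to f_m$ in probability in both $L^1$ and $L^2$. For the Gaussian kernel, $n\sigma^d\to\infty$ is necessary for either convergence.*

*Proof.* Take $B=2B_1$ in Lemma 1 and apply Markov's inequality. This gives the $L^2$ bound. The $L^1$ statements follow from Lemmas 6 and 9, and necessity follows from Lemmas 8 and 9. □

To find exactly how far $m$ can grow, we assume that $f$ has one non-degenerate global mode.

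**(M)** There are a point $x_0$ and a positive definite quadratic form $Q$ with $f(x)=f(x_0)-Q(x-x_0)+O(|x-x_0|^3)$ as $x\to x_0$. Moreover, $\sup_{|x-x_0|>r}f(x)<f(x_0)$ for every $r>0$.

No smoothness is required elsewhere. Put $\rho=(d+2)/(d+4)$.

**Theorem 2.** *Let $k$ be Gaussian, let $f$ satisfy (M), and let $\sigma\to0$. The following are equivalent.*

* *(a) $\max_{0\le j\le m}\|g_j-f_j\|_1\to0$ in probability.*
* *(b) $\max_{0\le j\le m}\|g_j-f_j\|_2/\|f_j\|_2\to0$ in probability.*
* *(c) $\sigma^2/\rho^m\to0$ and $n(m+1)^{d/2}\sigma^d\rho^m\big(\rho^m+(m+1)\sigma^2\big)\to\infty$.*

*Proof.* Suppose (c) holds. Passing to subsequences, we may assume that $m$ is bounded or tends to infinity. In the first case Theorem 1 gives (b). In the second, apply Lemma 4 with $\theta$ and then $\epsilon$ arbitrarily small, and use Theorem 1 for the finitely many indices $j<J$.

Lemmas 7 and 9 show that (b) implies (a). Lemma 5 shows that (a) implies (c). □

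The target $f_m$ approaches an Epanechnikov density of radius proportional to $\rho^{m/2}$ (Lemma 7). The first condition in (c) says that the kernel is narrower than this radius. The second controls the noise, which behaves like that of a KDE with the larger bandwidth $\sigma\sqrt{m+1}$.

Theorem 2 concerns the whole path up to time $m$. We do not claim that the second condition in (c) is necessary for consistency of $g_m$ alone.

**Corollary 1.** *Let $k$ be Gaussian and let $f$ satisfy (M). There is a bandwidth sequence $\sigma\to0$ for which (a) holds if and only if $m_n^*-m\to\infty$, where*
$$m_n^*=\frac{2\log n+(d+2)\log\log n}{(d+4)\log(1/\rho)}.$$
*If $\sigma\asymp n^{-1/(d+4)}$, then (a) holds if and only if $\frac{2\log n}{(d+4)\log(1/\rho)}-m\to\infty$.*

*Proof.* Write $\sigma=\beta\rho^{m/2}$ and $\Gamma=n(m+1)^{(d+2)/2}\rho^{m(d+4)/2}$. For $\beta\le1$, the second quantity in (c) lies between $\beta^{d+2}\Gamma$ and $2\Gamma$. Hence (c) can be met exactly when $\Gamma\to\infty$.

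Along indices with $m\le m_n^*/2$, both $\Gamma$ and $m_n^*-m$ tend to infinity. Along indices with $m\ge2m_n^*$, neither does. In between,
$$\log\Gamma=\tfrac{d+4}2\log(1/\rho)\,(m_n^*-m)+O(1).$$

If $\sigma\asymp n^{-1/(d+4)}$, the second quantity in (c) is at least $c\beta^{-4}$, so (c) reduces to $\beta\to0$. □

### Bounded densities

Let $\|\cdot\|_n$ be the norm of $L^2(P_n)$. Define $\eta_j=Az_j-v_j$, $U_0=0$, $U_{j+1}=AU_j+\sum_{i\le j}|\eta_i|$, and
$$V=\sum_{j\le m}\big(\|U_{j+1}\|_n+\|\eta_j\|_2+|P_nz_j-a_j|+|P_n(z_jv_j)-b_j|\big).$$

**Lemma 1.** *If $(m+1)^2\le N$, then $\mathbb EV\le C(m+1)^5\varepsilon_n$. There is $B_1\ge2$, depending only on $t_0$, such that $B_1^{m+1}V\le1$ implies*
$$|\tau_j/t_j-1|+\|g_j-f_j\|_2\le B_1^{m+1}V\qquad(j\le m).$$

*Proof.* We have $\eta_j(x)=(P_n-P)[k_\sigma(x,\cdot)z_j]+(Kv_j-v_j)(x)$, and $|Kv_j-v_j|\le(j+1)\omega$ by Lemma 6. Thus $\eta_j=\mathcal O((m+1)\omega+N^{-1/2})$. Integrating the variance also gives $\mathbb E\|\eta_j\|_2\le C(m+1)\varepsilon_n$.

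Each $U_{j+1}$ is a sum of at most $(m+1)^2$ terms $A^l|\eta_i|$. By Proposition 2, each term is $\mathcal O((m+1)K^l\omega+(m+1)^2N^{-1/2})$. Since $P(K^l\omega)^2\le\|\omega\|_2^2$, we get $\mathbb E\|U_{j+1}\|_n\le C(m+1)^4\varepsilon_n$. The remaining terms of $V$ have expectation at most $n^{-1/2}$.

In the rest of the proof, constants depend only on $t_0$. Let $\gamma_i=|\tau_i/t_i-1|$ and $G_j=2\sum_{i<j}\gamma_iv_i$. As long as $\gamma_i\le1/2$ for all $i<j$,
$$|w_j-z_j|\le U_j+G_j,\qquad |u_j-v_j|\le U_{j+1}+G_j. \tag{1}$$
Indeed, the first bound implies the second, because $u_j-v_j=A(w_j-z_j)+\eta_j$ and $Av_i\le Az_i\le v_i+|\eta_i|$. When $\gamma_j\le1/2$, the second implies the first at $j+1$, because
$$|(v_j-\tau_j)^+-(v_j-t_j)^+|\le\gamma_jt_j1\{v_j>t_j/2\}\le2\gamma_jv_j.$$

By Lemma 6, a large $B_1$ ensures $V\le b_m$. Then $P_nv_i\le2a_i$, $\|v_i\|_n^2\le2b_i$ and $\|z_i\|_n\le C\sqrt{b_i}$. Put
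$$y_j=V+\sum_{i<j}\gamma_ia_i\sqrt{b_i},\qquad \theta_j=\frac{y_j}{a_j\sqrt{b_j}}.$$
Since $a_i$ and $b_i$ are nonincreasing, (1) gives
$$P_n|w_j-z_j|\le4\theta_ja_j,\qquad \max(\|w_j-z_j\|_n,\|u_j-v_j\|_n)\le4\theta_j\sqrt{b_j}.$$
Also $V\le C\theta_jb_j$, since $a_j\le C\sqrt{b_j}$. So if $\theta_j\le c$, both $P_nw_j/a_j$ and $P_n(w_ju_j)/b_j$ are within $C\theta_j$ of one. It follows that $\gamma_j\le C\theta_j\le1/2$ and $y_{j+1}\le(1+C)y_j$. With the lower bound on $b_j$ in Lemma 6, induction gives $\theta_j\le C^{j+1}V\le c$ for all $j\le m$, provided $B_1$ is large.

Finally, by Lemma 9,
$$\|A(w_j-z_j)\|_2^2\le\|w_j-z_j\|_n\big(\|u_j-v_j\|_n+\|\eta_j\|_n\big)\le C\theta_j^2b_j.$$
Hence $\|u_j-v_j\|_2\le C\theta_j\sqrt{b_j}$ and $\|g_j-f_j\|_2\le C\theta_j\sqrt{b_j}/a_j\le C^{j+1}V$. □

### Densities with a non-degenerate mode

From here on $k$ is Gaussian and (M) holds with $x_0=0$ and $f(0)=1$. Then, on all of $\mathbb R^d$,
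$$|f-1+Q|\le C|x|^3,\qquad c\min(1,|x|^2)\le1-f\le C\min(|x|,|x|^2).$$
Define
$$r_j=\rho^{j/2},\quad s_j=\sigma\sqrt{j+1},\quad \nu_j=\big[ns_j^dr_j^2(r_j^2+s_j^2)\big]^{-1/2},\quad \delta_j=\frac{\sigma}{r_j}+\nu_j,\quad e_j=\delta_j+r_j^{1/3}.$$
Condition (c) says that $\delta_m\to0$. In Lemmas 2 to 4 we assume $\delta_m\le\epsilon_0$, with $\epsilon_0$ from Lemma 10, and we use that lemma freely. We write $\Pi$ for any factor $C(j+1)^C$.

Let $\mathrm{Ep}_a$ be the pdf proportional to $(a-Q)^+$. Integration in polar coordinates gives
$$\frac{\int((a-Q)^+)^2}{2\int(a-Q)^+}=\frac{2a}{d+4}=(1-\rho)a. \tag{2}$$

We compare $w_j$ with a linear evolution driven by the actual thresholds. Put $H_j=1-\sum_{i<j}\tau_i$, $S_j=\sum_{i<j}H_i$ and
$$\ell_j=H_j+\sum_{i<j}H_i\big(\xi_{s_{j-1-i}}-K^{j-i}Q\big). \tag{3}$$
Since $K\xi_{s_l}=\xi_{s_{l+1}}$, we have $\ell_0=1$ and
$$\ell_{j+1}=K\ell_j+H_j(\xi_\sigma-KQ)-\tau_j. \tag{4}$$
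Because $K^lQ=Q+l\sigma^2\operatorname{tr}Q$, we can write $\ell_j=\pi_j+\zeta_j$, where
$$\alpha_j=\ell_j(0),\qquad \pi_j=\alpha_j-S_jQ,\qquad \zeta_j=\sum_{i<j}H_i\big(\xi_{s_{j-1-i}}-\xi_{s_{j-1-i}}(0)\big).$$

The population analogues are $h_j=1-\sum_{i<j}t_i$ and $\bar S=\sum_{i\geq0}h_i$. By Lemma 7 we can fix $\Lambda$ so that $\bar S$ and all the ratios $h_i/r_i^2$ and $t_i/r_i^2$ lie in $[4/\Lambda,\Lambda/4]$. Let $\Omega_j$ be the event that
$$|H_i|\le\Lambda(i+1)r_i^2,\quad \Lambda^{-1}\le\alpha_i/r_i^2\le\Lambda\quad(0\le i\le j),$$
$$1/2\le S_i\le\Lambda,\quad \tau_{i-1}\ge r_{i-1}^2/\Lambda\quad(1\le i\le j).$$

We have $s_j/s_{j-1-i}\le\sqrt{i+2}$ and $(r+s)\min(1,|x|/s)\le r+|x|$. Proposition 3 therefore gives
$$\xi_{s_{j-1-i}}(x)-\xi_{s_{j-1-i}}(0)=\mathcal O\big((i+2)^C\nu_jr_j(r_j+|x|)\big). \tag{5}$$
Summing against the geometrically decaying $H_i$, we obtain
$$\zeta_j=\mathcal O\big(\nu_jr_j(r_j+|x|)\big)\quad\text{on }\Omega_j. \tag{6}$$

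**Lemma 2.** *Let $1\le j\le m$ and $\Psi_j(x)=r_j^2(1+|x|/r_j)^{-d-1}+r_j^{d+2}$. On $\Omega_j$,*
$$w_j-\pi_j^+=\mathcal O(e_j\Psi_j)\ \text{ everywhere},\qquad w_j-\ell_j^+=\mathcal O\big((\delta_j^2+r_j^{1/3})r_j^2\big)\ \text{ for }|x|\le r_j.$$

The proof is in Appendix A. Next, let $W_j=0$ off $\Omega_j$, and on $\Omega_j$ let
$$\begin{aligned}W_j={}&\frac{|P_nw_j-\int\pi_j^+|}{r_j^{d+2}}+\frac{|P_n(w_ju_j)-\int(\pi_j^+)^2|+|\int(u_j-\pi_j^+)\pi_j^+|}{r_j^{d+4}}\\&+\frac{|\alpha_{j+1}-\alpha_j+\tau_j|}{r_j^2}+\frac{|H_{j+1}-\alpha_{j+1}|}{(j+1)r_j^2}.\end{aligned}$$

**Lemma 3.** *For $1\le j\le m$ we have $\mathbb EW_j\le Ce_j$. On $\Omega_j\cap\{W_j\le c\}$,*
$$\Big|\frac{\tau_j}{\alpha_j}-(1-\rho)\Big|+\Big|\log\frac{\alpha_{j+1}}{\rho\alpha_j}\Big|\le CW_j,\qquad \|g_j-\mathrm{Ep}_{\alpha_j/S_j}\|_2\le CW_j^{1/2}r_j^{-d/2}.$$

*Proof.* Work on $\Omega_j$ and drop the index $j$ from $r,e,\pi,\Psi$. The function $\pi^+$ is supported in $\{|x|\le Cr\}$, is $Cr$-Lipschitz, and is at most $C\Psi$. Also $\Psi\le2r^2$ and $P\Psi\le Cr^{d+2}$. On $\{|x|\le Cr\}$ we have $A1-1=\mathcal O(r^2+N^{-1/2})=\mathcal O(r)$.

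Proposition 2 gives $A\pi^+=\pi^+A1+\mathcal O(\sigma r)$. Together with Lemma 2, this yields
$$u_j=\pi^++\mathcal O(er^2),\qquad w_ju_j=(\pi^+)^2+\mathcal O(er^2\Psi).$$
For $\varphi=(\pi^+)^b$ with $b\in\{1,2\}$, use the identity
$$P_n\varphi-\int\varphi=P_n(\varphi-K\varphi)+\int\varphi\,(A1-1).$$
The Lipschitz and support bounds give $|\varphi-K\varphi|\le C(\sigma/r)r^{2b-2}\Psi$. So the left side has expected absolute value at most $Cer^{d+2b}$ on $\Omega_j$. This bounds the first two fractions in $W_j$.

By (4) and (6),
$$\alpha_{j+1}-\alpha_j+\tau_j=K\zeta_j(0)-S_{j+1}\sigma^2\operatorname{tr}Q+H_j\xi_\sigma(0)=\mathcal O(\delta_jr^2+\Pi r^4).$$
By (3) and Proposition 3,
$$H_{j+1}-\alpha_{j+1}=\mathcal O\big((ns_j^d)^{-1/2}+(j+1)\sigma^2\big)=\mathcal O\big((j+1)\delta_jr^2\big).$$
Hence $\mathbb EW_j\le Ce$.

The bounds on $\tau_j$ and $\alpha_{j+1}$ now follow from (2). Lemma 9 gives $\|u_j\|_2^2\le P_n(w_ju_j)$, and expanding the square gives $\|u_j-\pi^+\|_2^2\le2W_jr^{d+4}$. Dividing by $P_nw_j$ proves the last claim. □

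**Lemma 4.** *There are $\theta_0>0$ and $C$ with the following property. Suppose $m\to\infty$ and $\delta_m\le\epsilon\le\epsilon_0$ for all large $n$. For each $\theta\in(0,\theta_0]$ there is $J=J(\theta)$ such that, with probability at least $1-C(\theta+\epsilon/\theta)-o(1)$, the event $\Omega_m$ holds and*
$$\|g_j-f_j\|_2\le C\theta^{1/2}\|f_j\|_2\qquad(J\le j\le m).$$

*Proof.* Here $N\to\infty$. Lemma 1 and (3) show that, for each fixed $i$,
$$\tau_i\to t_i,\qquad H_i\to h_i,\qquad \alpha_i\to h_i\qquad\text{in probability}. \tag{7}$$
Choose $J\geq1$ so that $\sum_{i\ge J}\big(r_i^{1/3}+\Lambda(i+1)r_i^2\big)\le\theta^2$, and so that the relative errors in Lemma 7 are at most $\theta$ for $j\ge J$.

By (7), with probability tending to one, $\Omega_J$ holds, $|\log(\alpha_J/h_J)|\le\theta$ and $|S_J-\bar S|\le2\theta$. By Lemmas 3 and 10 and Markov's inequality, $\sum_{j=J}^mW_j\le\theta$ outside an event of probability $C(\theta+\epsilon/\theta)$. Assume that all these events occur.

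Suppose $\Omega_j$ holds for some $J\le j\le m$. Summing the logarithmic increments in Lemma 3 from $J$ to $j$ shows that $\alpha_{j+1}/h_{j+1}$ and $\tau_j/t_j$ are within $C\theta$ of one. Moreover,
$$|H_{j+1}|\le\alpha_{j+1}+\theta(j+1)r_j^2,\qquad |S_{j+1}-\bar S|\le3\theta.$$
If $\theta_0$ is small, the choice of $\Lambda$ now implies $\Omega_{j+1}$. By induction, $\Omega_m$ holds, and $\alpha_j/S_j=(1+O(\theta))h_j/\bar S$ for $J\le j\le m$.

By scaling, $\|\mathrm{Ep}_a-\mathrm{Ep}_{a'}\|_2\le C|a'/a-1|\,\|\mathrm{Ep}_a\|_2$ when $a'/a$ is near one. Lemmas 3 and 7 finish the proof. □

**Lemma 5.** *Condition (a) implies $\delta_m\to0$.*

*Proof.* Lemma 8, applied to $g_0$, gives $N\to\infty$. Hence $\delta_j\to0$ for each fixed $j$. Suppose $\delta_m$ stays away from zero along a subsequence. Along it, $m\to\infty$.

*Bias.* By Lemma 7, $f_m$ vanishes outside the slab $\{|x_1|\le Cr_m\}$. A Gaussian with bandwidth $\sigma$ and any center puts mass at least $\mathbb P(|G|>Cr_m/\sigma)$ outside this slab, where $G\sim\mathcal N(0,1)$. So does the mixture $g_m$. Thus (a) forces $\sigma/r_m\to0$.

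*Noise.* It follows that $\nu_m\ge\epsilon$ for large $n$, where $\epsilon>0$ can be taken as small as we wish. Let $j\le m$ be the first index with $\nu_j\ge\epsilon$, and write $r=r_j$. Then
$$j\to\infty,\qquad \epsilon\le\nu_j\le\epsilon/\rho,\qquad \sigma/r\to0,\qquad \delta_j\le2\epsilon\ \text{ eventually}.$$
We apply the preceding lemmas with $j$ in place of $m$. The aim is to show that $w_j$ has an odd part of order $\epsilon r^2$. No constant below depends on $\epsilon$.

Let $D=\{c_0r/2\le|x|\le c_0r\}$, with $c_0\le1$ so small that $\pi_j\ge r^2/(2\Lambda)$ on $D$ whenever $\Omega_j$ holds. There, $\ell_j^-\le\zeta_j^2/\pi_j=\mathcal O(\epsilon^2r^2)$. Define
$$\varphi_x=\sum_{i<j}h_i\big(k_{s_{j-1-i}}(x,\cdot)-k_{s_{j-1-i}}(-x,\cdot)\big),\qquad Z(x)=(P_n-P)\varphi_x.$$
By (5) and Cauchy–Schwarz, for $x\in D$,
$$\mathbb E\big[1_{\Omega_j}|\zeta_j(x)-\zeta_j(-x)-Z(x)|\big]\le C\epsilon r^2\sum_{i<j}(i+2)^C\big(\mathbb E[1_{\Omega_j}(H_i-h_i)^2]\big)^{1/2}.$$
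The sum tends to zero by (7) and dominated convergence. Since $\pi_j$ is even, Lemma 2 gives, uniformly on $D$,
$$\mathbb E\big[1_{\Omega_j}|w_j(x)-w_j(-x)-Z(x)|\big]\le(C\epsilon^2+o(1))r^2. \tag{8}$$

We now bound $Z$ from below. Put $s=s_{j-1}$ and $\beta=\min(1,r/s)$, and note that $s\le r\sqrt j\to0$. At a point $y$, every summand of $\varphi_x$ has the sign of $\langle x,y\rangle$. So $|\varphi_x|$ is at least the absolute value of its $i=0$ term. Consider the set
$$\{y:|y-x|\le2s,\ \langle y-x,x\rangle\ge s|x|\}.$$
It has measure at least $cs^d$. On it, $f\ge1/2$ and $k_s(-x,y)/k_s(x,y)\le e^{-2|x|/s}$. Therefore $P\varphi_x^2\ge c\beta^2s^{-d}$. On the other hand, $|P\varphi_x|\le\|\varphi_x\|_1\le C\beta$. For large $n$ we conclude that
$$\mathbb EZ(x)^2\ge c\beta^2/(ns^d)\ge c\epsilon^2r^4.$$

By (5), $\mathbb EZ(x)^4\le C\epsilon^4r^8$, so Hölder's inequality gives $\mathbb E|Z(x)|\ge c\epsilon r^2$. The average of $|Z|$ over $D$ thus has mean at least $c\epsilon r^2$ and second moment at most $C\epsilon^2r^4$. By the Paley–Zygmund inequality, it exceeds $c_1\epsilon r^2$ with probability at least $c_1$, for some $c_1>0$.

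Choose $\theta$ in Lemma 4, and then $\epsilon$, sufficiently small. By (8) and Markov's inequality, with probability at least $c_1/2$ for large $n$, the event $\Omega_j$ holds and
$$\int_D|w_j(x)-w_j(-x)|\,dx\ge c\epsilon r^{d+2}. \tag{9}$$

However, $w_j=(u_{j-1}-\tau_{j-1})^+$ and $\mathrm{Ep}_a$ is even. So the left side of (9) is at most
$$2(P_nw_{j-1})\,\|g_{j-1}-\mathrm{Ep}_{h_{j-1}/\bar S}\|_1.$$
On $\Omega_j$, Lemma 3 gives $P_nw_{j-1}=O_P(r^{d+2})$. The norm tends to zero in probability by (a) and Lemma 7. This contradicts (9). □

## 4 Auxiliary Results

**Lemma 6.** *For any pdf with $\|f\|_\infty=1$, we have $0\le z_{j+1}\le v_j\le z_j\le1$, and $v_j$ is a $(j+1)$-Lipschitz function of the value of $f$. For $j\ge1$, the function $z_j$ vanishes outside $\{f>t_0\}$, a set of measure at most $1/t_0$. Moreover,*
$$(t_0^2/4)^{j+1}\le b_j\le a_j\le\min\big(1,\sqrt{b_j/t_0}\big).$$

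*Proof.* The first claims follow by induction, and the upper bounds follow from them, Cauchy–Schwarz and $b_0=2t_0$. Next,
$$\int z_{j+1}v_j\ge b_j-t_ja_j=b_j/2,$$
so $\int z_{j+1}^2\ge b_j/4$. Since $v_{j+1}\ge t_0z_{j+1}$, we get $b_{j+1}\ge t_0^2b_j/4$. □

**Lemma 7.** *Under (M), there is $h_*>0$ such that, as $j\to\infty$,*
$$\frac{h_j}{h_*\rho^j}\to1,\qquad \frac{t_j}{(1-\rho)h_j}\to1,\qquad \frac{\|f_j-\mathrm{Ep}_{h_j/\bar S}\|_2}{\|f_j\|_2}\to0.$$
*Also $\|f_j\|_2\asymp r_j^{-d/2}$ and $\|f_j-\mathrm{Ep}_{h_j/\bar S}\|_1\to0$. For large $j$, the density $f_j$ is supported in $\{|x|\le Cr_j\}$.*

*Proof.* Write $v_j=\phi_j(f)$, where $\phi_0(s)=s$ and $\phi_{j+1}(s)=s(\phi_j(s)-t_j)^+$. By induction, $\phi_j$ is nondecreasing, convex and log-concave on $[0,1]$. For log-concavity, note that where $\phi>t$,
$$(\log(\phi-t))'=(\log\phi)'\cdot\frac{\phi}{\phi-t}$$
is a product of nonnegative nonincreasing functions.

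We have $\phi_j(1)=h_j>0$, because $t_j\le h_j/2$. We also have $\phi_j'(1)=\sum_{i\le j}h_i$. With $\kappa=\phi_j'(1)/h_j\ge1$, the two tangent bounds at $1$ read
$$h_j(1-\kappa(1-f))\le v_j\le h_je^{-\kappa(1-f)}.$$
For $j\ge1$, these bounds and Lemma 6 give $b_j\ge ch_j^2\kappa^{-d/2}$ and $a_j\le Ch_j\kappa^{-d/2}$. So $t_j\ge ch_j$, that is, $h_{j+1}\le(1-c)h_j$. In particular $\bar S<\infty$.

Another induction shows that, for $j\ge1$,
$$z_j=\Big(h_j-(1-f)\sum_{i<j}h_if^{j-1-i}\Big)^+\qquad\text{and}\qquad z_j\le(h_j-(1-f))^+.$$
For large $j$, therefore, $v_j$ and $(h_j-\bar SQ)^+$ both vanish outside $\{|x|\le Ch_j^{1/2}\}$. On this ball the sum equals $\bar S+O(jh_j)$, and $1-f=Q+O(h_j^{3/2})$. Since $jh_j\le Ch_j^{1/2}$, on the ball we obtain
$$v_j=(h_j-\bar SQ)^++O(h_j^{3/2}).$$
By (2), $h_{j+1}/h_j=1-t_j/h_j=\rho+O(h_j^{1/2})$. These errors are summable, so $h_j/\rho^j$ has a positive limit. The remaining claims follow from the last display. □

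**Lemma 8.** *Let $k$ be Gaussian, let $\sigma\to0$, and let $h$ be a fixed pdf. Let $g$ be a convex combination of the $k_\sigma(\cdot,X_i)$, with arbitrary data-dependent weights. If $\|g-h\|_1\to0$ in probability, then $N\to\infty$.*

*Proof.* Fix $T$ with $2^{d/2}e^{-T^2/4}\le1/2$. Let $F$ be the set of points with no sample point within distance $T\sigma$. Comparing $k_\sigma$ with $k_{\sqrt2\sigma}$ gives $2g\le Kg$ on $F$. Therefore
$$\int_Fh\le3\|g-h\|_1+\|Kh-h\|_1.$$
The right side tends to zero in probability, so $\mathbb E\int_Fh\to0$. If $N$ is bounded along a subsequence, then $\mathbb P(x\in F)\ge(1-C\sigma^d)^n\ge c$ for every $x$ along it. This is a contradiction. □

## 5 Basic Lemmas

**Lemma 9.** *For every $w$, we have $\|Aw\|_2^2\le P_n(w\,Aw)$. For pdfs $g,h$ and a set $D$ of finite measure $|D|$,*
$$\|g-h\|_1\le2|D|^{1/2}\|g-h\|_2+2\int_{D^c}h.$$

*Proof.* The Fourier transform of $k$ takes values in $[0,1]$, so $\hat k^2\le\hat k$. Plancherel's theorem gives the first claim, whose Gaussian case appears in [1]. The second follows from $\|g-h\|_1=2\int(h-g)^+$ and Cauchy–Schwarz. □

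**Lemma 10.** *For $i\le j$,*
$$r_i\delta_i\le(j-i+1)^dr_j\delta_j,\qquad \sum_{i\le j}\delta_i\le C\delta_j,\qquad \nu_{j+1}\le\nu_j/\rho.$$
*There is $\epsilon_0\in(0,1]$ such that $\delta_m\le\epsilon_0$ implies $(m+1)^2\le N$ and, for all $j\le m$,*
$$\sigma\le r_j,\qquad \delta_j\le C,\qquad (ns_j^d)^{-1/2}\le2\sqrt{j+1}\,\nu_jr_j^2,\qquad N^{-1/2}\le2(j+1)^d\nu_jr_j^2.$$

*Proof.* The first line follows from the definitions, using $r_j\le r_i$ and $1\le s_j/s_i\le\sqrt{j-i+1}$. If $\delta_m\le1$, then $\sigma\le r_j$, so $r_j^2+s_j^2\le2(j+1)r_j^2$. This gives the second line. Its last bound at $j=m$ gives $(m+1)^2\le N$ when $\epsilon_0$ is small. □

## A Proofs

*Proof of Lemma 2.* All bounds are on $\Omega_j$. Write $r=r_j$, $\Psi=\Psi_j$ and $T=r^{1-1/(2d+8)}$. Recall that $N^{-1/2}\le\Pi r^2$.

Let $\Delta_i=|w_i-\ell_i^+|$. Then $\Delta_0=0$ and
$$\Delta_{i+1}\le A\Delta_i+|A\ell_i-\tau_i-\ell_{i+1}|+\kappa_i,\qquad \kappa_i=(A\ell_i^+-\tau_i)^+-(A\ell_i-\tau_i)^+. \tag{10}$$
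We first bound the last two terms for $i<j$.

*Step 1: the linearization error.* By (4) and the identity $(A-K)1=\xi_\sigma+Kf-1$,
$$A\ell_i-\tau_i-\ell_{i+1}=(A-K)(\ell_i-H_i)+H_iK(f-1+Q).$$
The last term is $O((r+|x|)^3)$. By (3), $\ell_i-H_i$ is a combination of functions $\xi_s$ with $s\ge\sigma$ and functions $K^lQ$ with $l\le j$. The absolute values of its coefficients sum to at most $C$. For each such function $\varphi$, write
$$(A-K)\varphi(x)=(P_n-P)[k_\sigma(x,\cdot)\varphi]+K((f-1)\varphi)(x).$$
By Proposition 3, this is

* $\mathcal O\big(N^{-1}+N^{-1/2}(r+|x|)^2\big)$ for $\varphi=\xi_s$;
* $\mathcal O\big(lN^{-1/2}(r+|x|)^2+l(r+|x|)^3\big)$ for $\varphi=K^lQ$.

Consequently,
$$A\ell_i-\tau_i-\ell_{i+1}=\mathcal O\big(\Pi(r+|x|)^3\big). \tag{11}$$

*Step 2: the truncation error.* We have $\kappa_0=0$. For $i\ge1$, fix $x$ and put $b=\pi_i(x)$, $\tau=\tau_i$ and $q=d+4$.

If $b>\tau/4$, use
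$$\kappa_i\le A\ell_i^-,\qquad \ell_i^-\le|\ell_i-b|^q/b^{q-1}.$$
If $b\le\tau/4$, use
$$\kappa_i\le A(\ell_i-\tau/2)^++\tfrac\tau2(A1-2)^+,\qquad (\ell_i-\tau/2)^+\le|\ell_i-b|^q/(\tau/2-b)^{q-1}.$$
In either case the base of the denominator is at least $(\tau+|b|)/5\ge c(r_i+|x|)^2$. Also $\tau\le C$ and $(A1-2)^+\le\xi_\sigma^2=\mathcal O(1/N)$.

By (6), as a function of $y$,
$$\ell_i(y)-b=S_i(Q(x)-Q(y))+\zeta_i(y)=\mathcal O\big(\delta_ir_i(r_i+|x|)(1+|x-y|/\sigma)^2\big).$$
Proposition 2 then gives
$$\kappa_i=\mathcal O\big((\delta_ir_i)^q(r_i+|x|)^{2-q}+1/N\big).$$
Now use $(r_i+|x|)^{2-q}\le r_i^{-1}(r+|x|)^{-d-1}$ and Lemma 10 to obtain
$$\kappa_i=\mathcal O\big((j-i+1)^C\rho^{(j-i)/2}\delta_j^2\Psi+\Pi r^3\big). \tag{12}$$

*Step 3: the region $|x|\le T$.* Iterate (10) and insert (11) and (12). By Proposition 2, applying $A^{j-1-i}$ costs a factor $(j-i)^C$, which the geometric factor in (12) absorbs. Hence
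$$\Delta_j=\mathcal O\big(\delta_j^2\Psi+\Pi(r+|x|)^3\big).$$
For $|x|\le T$ we have $(r+|x|)^3/\Psi\le Cr(T/r)^{d+4}=Cr^{1/2}$. Since $\Pi r^{1/2}\le Cr^{1/3}$, it follows that
$$\Delta_j=\mathcal O\big((\delta_j^2+r^{1/3})\Psi\big)\qquad(|x|\le T).$$
This includes the second claim of the lemma.

Everywhere, $|\ell_j^+-\pi_j^+|\le|\zeta_j|$. For $|x|\ge Cr$ we have $\pi_j\le-c(r+|x|)^2$, and then $|\ell_j^+-\pi_j^+|\le|\zeta_j|^{d+3}/|\pi_j|^{d+2}$. By (6), $\ell_j^+-\pi_j^+=\mathcal O(\delta_j\Psi)$. This proves the first claim for $|x|\le T$.

*Step 4: the region $|x|>T$.* If $j$ is below any fixed constant, the claim follows from $w_j\le A^j1=\mathcal O(1)$, $\pi_j^+\le C$ and $e_j\Psi\ge c$. So let $j$ be large. Then $\pi_j^+(x)=0$.

At least half of the mass of $k_\sigma(y,\cdot)$ lies at distance at least $|y|$ from the origin. So there is $\eta=cT^2$ with $Kf(y)\le1-2\eta$ for $|y|\ge T/2$. Since $j$ is large, $H_j\le\Lambda(j+1)r^2\le\eta$.

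Put $Y=(A1)\,1\{A1>1-\eta\}$. We claim that
$$w_i\le(H_i-\eta)^++\sum_{l<i}A^lY\qquad(i\ge1).$$
For $i=1$ this is immediate. For the inductive step, it suffices to bound $\big((H_i-\eta)^+A1-\tau_i\big)^+$. This is at most $(H_{i+1}-\eta)^+$ where $A1\le1-\eta$, and at most $Y$ elsewhere. The claim follows, and in particular $w_j\le\sum_{l<j}A^lY$.

Fix an integer $q$. For $|y|\ge T/2$,
$$Y(y)\le A1(y)\,\big(|\xi_\sigma(y)|/\eta\big)^q=\mathcal O\big((\Pi r^2/T^2)^q\big)=\mathcal O\big((r/T)^q\big).$$
For $|y|<T/2$, we have $Y(y)=\mathcal O(1)$ and $|x-y|/\sigma>T/(2r)$. In both cases,
$$Y(y)=\mathcal O\big((r/T)^q(1+|x-y|/\sigma)^q\big).$$
Proposition 2 gives $w_j(x)=\mathcal O(\Pi(r/T)^q)$. For a sufficiently large fixed $q$, this is $\mathcal O(r^{d+3})$, and $r^{d+3}\le e_j\Psi$. □
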